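\documentclass[11pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\BB}{\mathbb{B}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cO}{\mathcal{O}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\inte}{int}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\argmin}{argmin}
\newcommand{\Stat}{\mathrm{Stat}}
\newcommand{\KKT}{\mathrm{KKT}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem*{qc}{Assumption Acyclic QC}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\title{Bilevel gradient methods beyond the Morse condition:\\ hysteresis and an exact qualification condition}
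\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a generic nonconvex bilevel problem, branches of lower-level minimizers may end, and warm-started gradient methods then jump from one branch to another. We determine when convergence survives these jumps. Our \emph{acyclic qualification condition} allows jumps but forbids closed sequences of them. Under this condition, the single-step multi-step method, with one random trial point per outer iteration, converges almost surely from every initialization. For an open dense set of lower levels, in all dimensions, the condition is also necessary for convergence with every upper objective and every parametrization of the lower variable. When it fails, the method can imitate any orientation-preserving embedding of a ball into itself, on an open set of problems and for any number of inner steps.
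\end{abstract}

\section{Introduction}

Many learning tasks, such as hyperparameter selection and meta-learning, optimize a criterion through the output of a training procedure. They lead to problems of the form
\begin{equation}\tag{BL}\label{BL}
\min_{x,y}\ f(x,y)\qquad\text{s.t.}\quad y\in\argmin g(x,\cdot),
\end{equation}
with $x\in\RR^n$ and $y\in\RR^m$. A standard solution method runs $k$ gradient steps on $g_x:=g(x,\cdot)$ from the previous value of $y$, differentiates through them, and makes one gradient step in $x$.

Bolte, L\^e, Pauwels and Vaiter \cite{BLPV} call this the single-step multi-step bilevel gradient method (SMBG). They prove that it approaches stationary points of the local-minima relaxation of \eqref{BL} when $g_x$ is Morse for every $x$. They also show that this hypothesis is not generic and that only a piecewise version is. They leave open what happens when the iterates jump between the pieces, and under which conditions convergence can then be proved. This article answers that question.

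\subsection{The acyclic qualification condition and the main results}

\paragraph{Acyclic qualification condition:} The second-order critical points of the lower level form connected \emph{sheets} in $(x,y)$-space. We draw an arrow from one sheet to another when a strictly decreasing path of some $g_x$ leads from the first to the second. A directed cycle is a \emph{hysteresis loop}. Our condition excludes such loops, together with their infinitesimal version, the cusp. It depends only on $g$ and is independent of the coordinates used for $y$.

\paragraph{Convergence through jumps:} We add to each outer iteration one random trial point near $y$, which is kept only if it lowers $g$. Under the acyclic condition, the method then converges almost surely, for every $f$ and from every initial point (Theorem~\ref{th:conv}). The degenerate points met on the way may have any corank. Loops are also harmless if $f$ decreases across the jumps.

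\paragraph{Universal behavior along a loop:} A jump can raise $f$ without leaving any trace in the hypergradient, so the method can descend forever along a loop. We show that its return map can then approximate \emph{any} orientation-preserving embedding of the $(n-1)$-ball into its interior (Theorem~\ref{th:univ}). This holds on an open set of problems, for every $k$, for all small outer steps, and with or without the trial point. In particular, no generic assumption can make SMBG convergent.

\paragraph{Exactness of the condition:} For an open dense set of lower levels these are the only two possibilities, up to a change of the lower variable that leaves the bilevel problem unchanged (Theorem~\ref{th:main}). Generically, acyclicity is therefore the weakest coordinate-free condition on $g$ that guarantees convergence. The proof uses a closing lemma which replaces a jump from a singularity of arbitrary corank by a jump from a fold. It needs no classification of singularities, so it works in all dimensions.

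Section~\ref{sec:safe} complements these results with a penalty that restores convergence for generic lower levels with loops.

\subsection{Related work}

Convergence analyses of bilevel gradient methods usually rule out jumps. This is the case for strongly convex lower levels \cite{JYL}, for regular manifolds of minimizers \cite{AM,MSKH}, and for the Morse setting of \cite{BLPV}, which is the closest work to ours. Regularity assumptions imposed at every $x$ are known to be restrictive \cite{BLPV,JHHZ}. Approaches that allow bifurcations change the scheme. Some restart the inner solver from a fixed point, so that the response is a function of $x$ \cite{JLBHZ,ZR}. Others reformulate the problem through second-order stationarity \cite{ZYVBL}. Memory effects of warm starts in overparametrized models are studied in \cite{Vicol}.

Hysteresis in slow-fast systems is classical, and our simplest loop is the van der Pol relaxation oscillator \cite{vdP}. Jumps of gradient systems under a \emph{prescribed} slow motion are described in great generality in \cite{ARS}; here the slow motion is produced by the algorithm. Attracting cycles and universality are known for other learning dynamics in games \cite{HMC,AFP}. We borrow the no-cycle viewpoint from stability theory \cite{Smale}, and the use of small random perturbations from saddle-escaping methods \cite{Jin}. Lemma~\ref{lem:hol} is a Euclidean instance of the density of products of gradient flows \cite{KMP,AG}. We know of no earlier necessary and sufficient condition for the convergence of a bilevel gradient method with a generic nonconvex lower level.

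\section{Presentation of the problem and main algorithm}

\subsection{The bilevel problem and the lower-level routine}

Let $X\subset\RR^n$ and $Y\subset\RR^m$ be closed Euclidean balls centered at the origin. All objectives are $C^\infty$ on $X\times Y$. Lower levels are taken in
\[
\cG=\{g:\ \langle\nabla_yg(x,y),y\rangle>0\text{ on }X\times\partial Y\},
\]
with the $C^\infty$ topology. The boundary condition plays the role of coercivity. We write $H=\nabla^2_{yy}g$, $B=\partial_x\nabla_yg\in\RR^{m\times n}$, $\lambda$ for the least eigenvalue of $H$, and $\osc=\max-\min$. Set
\[
\cA_x(y)=y-\alpha_g\nabla g_x(y),\qquad \varphi^k(x,z)=f(x,\cA_x^k(z)).
\]
The step $\alpha_g>0$ is \emph{admissible} if $\alpha_g\max\|H\|<1$ and $\cA_x(Y)\subset\inte Y$ for all $x$. All small steps are admissible. For such a step, $\cA_x$ is injective. Moreover, unless $y$ is critical, $g_x$ decreases strictly along $[y,\cA_x(y)]$, by at least $\alpha_g|\nabla g_x(y)|^2/2$ in total. Define
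\[
Z=\{(x,y):\nabla_yg=0,\ H\succeq0\},\qquad Z_+=Z\cap\{\lambda>0\}.
\]
Near $q=(x,p)\in Z_+$, the compact set $Z$ is the graph of a smooth \emph{branch} $y(\cdot)$. The gradient of $f(\cdot,y(\cdot))$ at $x$ is the hypergradient $\nabla\varphi(q)=\nabla_xf-B^\top H^{-1}\nabla_yf$. With $\Pi_X$ the projection onto $X$, put
\[
R(q)=|x-\Pi_X(x-\nabla\varphi(q))|,\qquad \Stat=\{q\in Z_+:R(q)=0\}.
\]

\subsection{The bilevel gradient algorithm}

Given $k\ge1$, $\alpha_f>0$, $\sigma\ge0$ and $(x_0,y_0)\in X\times Y$, iteration $\ell$ reads as follows.
\begin{enumerate}
\item Draw $\xi_\ell$ uniformly in the unit ball, independently of the past. Set $z_\ell=y_\ell+\sigma\xi_\ell$ if this point lies in $Y$ and lowers $g_{x_\ell}$. Otherwise set $z_\ell=y_\ell$.
\item Set $y_{\ell+1}=\cA^k_{x_\ell}(z_\ell)$.
\item Set $x_{\ell+1}=\Pi_X\big(x_\ell-\alpha_f\nabla_x\varphi^k(x_\ell,z_\ell)\big)$.
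\end{enumerate}
For $\sigma=0$ this is SMBG, with a projection. Outer steps have length at most
\[
\beta:=\alpha_f\max|\nabla_x\varphi^k|,
\]
which tends to zero with $\alpha_f$ when $k$ is fixed. We order the parameters as in \cite[Theorem 4.2]{BLPV}.

\begin{definition}[Convergence]\label{def:conv}
The method \emph{converges on $(f,g)$} if the following holds for every admissible $\alpha_g$ and every sufficiently small $\sigma>0$. Given $\epsilon>0$, for all large $k$, then all small $\alpha_f$, and every initial point,
\[
\limsup_{\ell\to\infty}\dist((x_\ell,y_\ell),\Stat)\le\epsilon\quad\text{almost surely.}
\]
\end{definition}

\section{The acyclic qualification condition and the lower level gradient method}

\subsection{Sheets, jumps and loops}

\begin{definition}
A \emph{sheet} is a connected component of $Z$. A \emph{jump} $(x,y)\to(x,\hat y)$ is a pair of distinct points of $Z$ joined by a path in $\inte Y$ along which $g_x$ strictly decreases. The \emph{jump graph} has the sheets as vertices and the jumps as directed edges.

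A point $(x,y)\in Z$ is \emph{cuspidal} if some smooth curve $c$ with $c(0)=y$ and $c'(0)\neq0$ satisfies
\[
\nabla g_x(c(\tau))=O(\tau^3),\qquad (g_x\circ c)^{(4)}(0)\ge0.
\]
\end{definition}

The model of a cuspidal point is $y^4$, which small perturbations turn into a double well.

\begin{qc}
Each $g_x$ has finitely many critical points, no point of $Z$ is cuspidal, and the jump graph has finitely many vertices and no directed cycle. An edge from a sheet to itself counts as a cycle.
\end{qc}

\begin{example}\label{ex}
(a) If every $g_x$ is Morse, then $Z=Z_+$ and there is no jump, so Acyclic QC holds.

(b) Let $g=y^4/4-xy^2/2-y$ on $[-3,3]^2$. One sheet lies in $\{y>0\}$ and covers $X$. The other lies in $\{y<0\}$ and ends at $x=3\cdot2^{-2/3}$, where it jumps to the first. Acyclic QC holds, although no function $C^2$-close to $g$ is Morse for all $x$.

(c) Let $g=y^4/4-y^2/2-x_1y$ for $|x|\le1$ and $|y|\le2$. The two sheets jump to each other at $x_1=\pm2/(3\sqrt3)$, so Acyclic QC fails.
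\end{example}

A \emph{change of variables} is a diffeomorphism $h(x,y)=(x,h_x(y))$ of $X\times Y$ that equals the identity near $X\times\partial Y$. Acyclic QC is invariant under $g\mapsto g\circ h$. We can now state the main result.

\begin{theorem}[Exactness of Acyclic QC]\label{th:main}
Let $n,m\ge1$. There is an open dense set $\cO\subset\cG$ on which the following are equivalent:
\begin{enumerate}
\item[(i)] $g$ satisfies Acyclic QC;
\item[(ii)] the method converges on $(f,g\circ h)$ for every $f$ and every change of variables $h$.
\end{enumerate}
The implication (i)$\Rightarrow$(ii) holds for all $g\in\cG$. If $g\in\cO$ violates (i), then Theorem~\ref{th:univ} applies to $g\circ h$ for some $h$ equal to the identity near $\{\nabla_yg=0\}$. One can take $h=\mathrm{id}$ if $m=1$ or if $g$ has a cuspidal point.
\end{theorem}

For this last $h$, the functions $g$ and $g\circ h$ have the same critical points and agree near them. They therefore define the same bilevel problem and the same relaxations. The theorem is proved in Section~\ref{sec:nec}.

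\subsection{Structure of the sheets}

We use the splitting lemma \cite{AGV}. Near $(\bar x,\bar y)\in Z$ there are coordinates $(t,w)$ for $y$, depending smoothly on $x$, in which
\begin{equation}\label{split}
g=g(\bar x,\bar y)+|w|^2+\psi(x,t),\qquad \psi(\bar x,t)=C(t)+Q(t)+O(|t|^5).
\end{equation}
Here $t$ has the dimension of $\ker H$, $C$ is a cubic form and $Q$ is a quartic form. The curve $t=\tau v$, $w=0$ shows that the point is cuspidal as soon as
\begin{equation}\label{cusp}
\nabla C(v)=0\quad\text{and}\quad Q(v)\ge0\qquad\text{for some }v\ne0.
\end{equation}

\begin{lemma}[Separation]\label{lem:sep}
If no point is cuspidal, then all local minimizers of all $g_x$ are nondegenerate. Moreover there is $\bar d>0$ such that $|p-p'|\ge\bar d$ for distinct points $(x,p),(x,p')\in Z$.
\end{lemma}
\begin{proof}
At a degenerate local minimizer, $C=0$ and $Q\ge0$, so \eqref{cusp} holds.

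Suppose the second claim fails. Then $Z$ contains points $(x_j,t_j)$ and $(x_j,t_j+d_jv_j)$, with $w=0$, converging to the center of a chart \eqref{split}, where $d_j\downarrow0$ and the unit vectors $v_j$ tend to $v$. The function $P_j(\tau)=\nabla_t\psi(x_j,t_j+\tau v_j)$ vanishes at $0$ and $d_j$. Taylor's formula gives
\[
P_j'(0)=-\tfrac12d_jP_j''(0)+O(d_j^2),\qquad P_j'(0)+P_j'(d_j)=\tfrac16d_j^2P_j'''(0)+O(d_j^3).
\]
Now $P_j'(0)=H_jv_j$ and $P_j'(d_j)=H_j'v_j$, where $H_j,H_j'\succeq0$ tend to $0$. Pairing the second identity with $v_j$ yields $Q(v)\ge0$ and $\langle H_jv_j,v_j\rangle=O(d_j^2)$. Hence $|H_jv_j|^2\le\|H_j\|\langle H_jv_j,v_j\rangle=o(d_j^2)$. The first identity then gives $2\nabla C(v)=\lim P_j''(0)=0$. Thus \eqref{cusp} holds, a contradiction.
\end{proof}

\subsection{Lower level gradient descent}

A \emph{$\delta$-pseudo-orbit} of $\cA_x$ is a sequence $(a_i)$ in $Y$ with $|a_{i+1}-\cA_x(a_i)|\le\delta$.

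\begin{lemma}[Pseudo-orbits follow decreasing paths]\label{lem:pseudo}
Suppose $g_x$ has finitely many critical points, and let $p\neq p'$ be two of them. Suppose that for every $\delta>0$ some finite $\delta$-pseudo-orbit starts within $\delta$ of $p$ and ends within $\delta$ of $p'$. Then a strictly decreasing path in $\inte Y$ joins $p$ to $p'$.
\end{lemma}
\begin{proof}
Extend the pseudo-orbits by exact orbits. Take a closed ball $D$ around $p$ containing no other critical point. As $\delta\to0$, the first exit time from $D$ tends to infinity. Shifting this time to $0$ and extracting, we obtain a nonconstant orbit $(a_i)_{i\in\mathbb Z}$ with $a_i\in D$ for $i<0$. By the descent property and the finiteness of the critical set, it converges at both ends. The backward limit is $p$, and the forward limit is a critical point $p_1$ of lower value. Its polygonal line is strictly decreasing.

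If $p_1\ne p'$, the number of steps remaining after the exit tends to infinity. The pseudo-orbits then come arbitrarily close to $p_1$ before they end, and we repeat the argument from $p_1$. The values decrease, so we reach $p'$ after finitely many repetitions.
\end{proof}

Let $K\subset Z_+$ be compact. There are $r_0>0$, $\rho<1$ and $e_k=\mathrm{const}\cdot\rho^k>0$ such that, for $q=(x,p)\in K$ and $|z-p|\le r_0$,
\begin{equation}\label{lin}
|\cA_x^k(z)-p|\le\rho^k|z-p|,\qquad|\nabla_x\varphi^k(x,z)-\nabla\varphi(q)|\le e_k.
\end{equation}
These estimates are classical; see \cite[Lemma 3.11]{BLPV}. They hold because $\cA_x$ is a uniform contraction near $p$, and the Jacobians in $x$ obey $J_{i+1}=(I-\alpha_gH)J_i-\alpha_gB$ with geometrically converging coefficients.

A \emph{run in $K$} is a sequence of consecutive iterations $\ell$ with points $q_\ell=(x_\ell,p_\ell)\in K$ such that $|z_\ell-p_\ell|\le r_0$, where $q_{\ell+1}$ is the continuation of $q_\ell$ along its branch. For a finite run we also define $q_{\ell+1}$ in this way after the last iteration.

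\begin{lemma}[Dynamics on a sheet]\label{lem:run}
There is a sequence $\omega_k\to0$ with the following properties, for $k$ large and $\alpha_f$ below a threshold independent of $k$. Along a run in $K$, $f(q_{\ell'})\le f(q_\ell)+\omega_k$ whenever $\ell\le\ell'$. If the run is infinite, then $\limsup\dist((x_\ell,y_\ell),\Stat)\le\omega_k$.
\end{lemma}
\begin{proof}
Write $d_\ell=|x_{\ell+1}-x_\ell|$ and $R_\ell=R(q_\ell)$. For small $\alpha_f\le1$, the descent lemma, \eqref{lin} and the standard properties of projected gradient steps give
\begin{equation}\label{desc}
f(q_{\ell+1})-f(q_\ell)\le-\frac{d_\ell^2}{2\alpha_f}+e_kd_\ell,\qquad\alpha_f(R_\ell-e_k)\le d_\ell\le R_\ell+e_k.
\end{equation}
Thus a step raises $f$ by at most $e_k^2$, and lowers it by at least $R_\ell d_\ell/5$ when $R_\ell\ge5e_k$. Every level crossed upwards therefore lies in the closed $e_k^2$-neighborhood of $f(K\cap\{R\le5e_k\})$. These compact sets decrease to $f(K\cap\Stat)$, which is null by Sard's theorem, applied over $\inte X$ and over $\partial X$. Their measures $\omega_k'$ tend to $0$, which proves the first claim.

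For an infinite run, it follows that $\limsup f(q_\ell)-\liminf f(q_\ell)\le\omega_k'$. Also $R_\ell<5e_k$ infinitely often, since $f$ is bounded. Let $L$ be a local Lipschitz constant for the branches near $K$ and for $R$ along them. If $R_\ell\ge\tau>10e_k$, then $f$ drops by at least $\tau^2/(20L)$ by the time $R$ falls below $\tau/2$. Hence $\limsup R_\ell\le\max(10e_k,\sqrt{20L\omega_k'})$. Finally $|y_{\ell+1}-p_{\ell+1}|\le\rho^kr_0+L(R_\ell+e_k)$, and the compactness of $K$ gives the second claim.
\end{proof}

\section{Convergence through jumps}

\subsection{Main convergence result}

\begin{theorem}[Convergence]\label{th:conv}
Let $g\in\cG$ have no cuspidal point, and let each $g_x$ have finitely many critical points. Suppose there is $V:Z\to\RR$ such that $V-f$ is locally constant and $V$ strictly decreases across every jump. Then the method converges on $(f,g)$. In particular, under Acyclic QC it converges for every $f$.
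\end{theorem}

For the last assertion, number the sheets so that each jump lowers the number, and let $V$ be $f$ plus $(1+\osc f)$ times the number of the sheet.

\subsection{Convergence proof}

We divide the iterations into runs and \emph{searches}, during which the lower level looks for a new minimizer. We show that only finitely many searches occur.

\begin{proof}[Proof of Theorem~\ref{th:conv}]
\textbf{Step 1: transitions lower $V$.} There is $\delta_0\in(0,\bar d/2)$ with the following property. Let $q=(x,p)$ and $q'=(x',p')$ be in $Z$, with $|x-x'|\le\delta_0$ and $|p-p'|\ge\bar d/2$. If a $\delta_0$-pseudo-orbit of $\cA_x$ starts within $\delta_0$ of $p$ and ends within $\delta_0$ of $p'$, then
\begin{equation}\label{drop}
V(q')\le V(q)-\delta_0.
\end{equation}
Otherwise, compactness and Lemma~\ref{lem:pseudo} would give a jump across which the continuous function $V$ does not decrease. Fix $0<\sigma\le\delta_0/2$.

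\textbf{Step 2: the gain available to a trial.} Consider the continuous function
\[
\Gamma(x,y)=g(x,y)-\min\{g(x,z):z\in Y,\ |z-y|\le\sigma\}.
\]
Its zeros form a compact set of local minimizers. By Lemma~\ref{lem:sep}, $\lambda\ge3\mu$ on this set for some $\mu>0$. Let $K=Z\cap\{\lambda\ge\mu\}$, take $r_0$ from \eqref{lin}, and put $r=\min(r_0,\sigma)$. Let $E$ be the compact set of points $(x,z)\in X\times Y$ for which some $(x,p)\in K$ satisfies
\[
|z-p|\le2\sigma,\qquad\text{and}\qquad\lambda(x,p)\le2\mu\ \text{ or }\ |z-p|\ge r.
\]
Since $2\sigma<\bar d$, we have $\Gamma>0$ on $E$. We claim that for some $c>0$,
\begin{equation}\label{gain}
(g-\Gamma)(x,\cA_x^k(z))\le g(x,z)-c\qquad\text{for all }(x,z)\in E\text{ and all }k.
\end{equation}
If not, there are orbits starting in $E$ for which both the total decrease of $g$ and the final value of $\Gamma$ tend to $0$. The gradient then tends to $0$ uniformly on their polygonal lines. A Hausdorff limit of these lines is a connected set of critical points of one $g_x$, hence a point. This point is in $E$ and is a zero of $\Gamma$, a contradiction.

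\textbf{Step 3: runs and searches.} Let $L$ be a Lipschitz constant of $g$, and put $\eta=\min(\sigma,c/(8L))$. Call $(x,p)\in K$ an \emph{anchor} of $(x,y)$ if $|y-p|\le\eta$. By compactness and the implicit function theorem, there is $0<\theta\le c/16$ such that every point with $\Gamma\le3\theta$ has an anchor. Put $J=\lceil\osc g/\theta\rceil+1$. All these constants are independent of $k$ and $\alpha_f$. We now take $k$ large and $\beta$ small.

Suppose $(x_\ell,y_\ell)$ has the anchor $q_\ell=(x_\ell,p_\ell)$. If $\lambda(q_\ell)>2\mu$ and $|z_\ell-p_\ell|<r$, we count iteration $\ell$ as part of a run. By \eqref{lin}, the continuation $q_{\ell+1}$ is then an anchor of $(x_{\ell+1},y_{\ell+1})$. Otherwise $(x_\ell,z_\ell)\in E$, and a search starts. It ends at the first $\ell'>\ell$ with $\Gamma(x_{\ell'},y_{\ell'})\le3\theta$, where we take a new anchor. The algorithm also begins with a search, which has no initial anchor.

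Call trial $j$ \emph{good} if $g(x_j,z_j)\le(g-\Gamma)(x_j,y_j)+\theta$. Since $g$ is Lipschitz and $Y$ is a ball, this has conditional probability at least some $\varpi>0$, whatever the past. If $L\beta\le\theta$, a good trial at a point where $\Gamma>3\theta$ gives
\begin{equation}\label{good}
g(x_{j+1},y_{j+1})\le(g-\Gamma)(x_j,y_j)+2\theta<g(x_j,y_j)-\theta.
\end{equation}
So $J$ consecutive good trials end any search. Each search is thus almost surely finite, with bounded conditional expected length.

\textbf{Step 4: finitely many searches.} Call a search starting at $\ell$ \emph{successful} if all its trials $j$ with $\ell<j<\ell'$ are good. Given its start, this has probability at least $\varpi^J$. For a successful search with an initial anchor, $\ell'-\ell\le J+1$. Since $g(x_\ell,z_\ell)\le g(q_\ell)+L\eta$, inequalities \eqref{gain} and \eqref{good} give
\[
g(q_{\ell'})\le g(q_\ell)-c+2L\eta+4\theta\le g(q_\ell)-c/2,\qquad|x_{\ell'}-x_\ell|\le(J+1)\beta.
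\]
For small $\beta$ this forces $|p_{\ell'}-p_\ell|\ge\bar d/2$; otherwise letting $\beta\to0$ would contradict Lemma~\ref{lem:sep}. The inner iterates of the search form a pseudo-orbit of $\cA_{x_\ell}$ with error $\sigma+O(J\beta)\le\delta_0$. By \eqref{drop}, $V(q_{\ell'})\le V(q_\ell)-\delta_0$.

By Lemma~\ref{lem:run}, a run raises $V$ by at most $\omega_k\le\delta_0/2$. Hence, after the initial search, $N_0=\lfloor2\osc V/\delta_0\rfloor+1$ successful searches cannot occur in a row. Whatever the past, fewer than $N_0$ further searches therefore start, with probability at least $\varpi^{JN_0}$. The number of searches thus has a geometric tail. Almost surely the iterations end with an infinite run, and Lemma~\ref{lem:run} concludes.
\end{proof}

\begin{remark}[Complexity]
Suppose the outer gradient is clipped at a fixed level, high enough to be inactive during runs. Then $\beta=O(\alpha_f)$ uniformly in $k$, so $\alpha_f$ can be chosen independently of $k$. By \eqref{desc}, a run of length $\Lambda$ satisfies $\sum R_\ell^2\le8\osc f/\alpha_f+10e_k^2\Lambda$. The expected number and total length of the searches are bounded. An anchor with $R\le\epsilon$ is thus reached after $O(\epsilon^{-2})$ outer iterations in expectation, with $k=O(\log(1/\epsilon))$. The constants depend on the problem and may be large.
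\end{remark}

\section{Universal behavior along a hysteresis loop}

\subsection{Main universality result}

A \emph{fold} is a point $(x,y)\in Z$ with $x\in\inte X$ at which $\ker H$ is spanned by a unit vector $v$ satisfying $D^3g_x(y)[v,v,v]>0$ and $B^\top v\ne0$. Put $\nu=B^\top v/|B^\top v|$. We recall three standard facts about folds \cite{AGV,Kuz}.
\begin{enumerate}
\item[(F1)] In suitable coordinates near $y$, $g_x=\mathrm{const}+t^3+|w|^2$.
\item[(F2)] Exactly one nonconstant integral curve of $-\nabla g_x$ tends to $y$ in backward time.
\item[(F3)] Write nearby parameters as $x+s\nu+u$ with $u\perp\nu$. There is $\chi(u)=O(|u|^2)$ such that, near $y$, there is no critical point if $s>\chi(u)$ and exactly one nondegenerate minimizer if $s<\chi(u)$. This minimizer tends to $y$ as $(s,u)\to0$.
\end{enumerate}

\begin{definition}
A jump is \emph{simple} if it goes from a fold to a point of $Z_+$ along a path containing no other critical point. It is \emph{direct} if this path can be taken to be the curve in (F2). A \emph{simple} (resp.\ \emph{direct}) \emph{loop} is a family of simple (resp.\ direct) jumps $(x^i,y^i)\to(x^i,\hat y^i)$, $i\in\mathbb Z/N\mathbb Z$, such that $(x^i,y^i)$ lies in the closure of the component $\Sigma_i$ of $Z_+\cap(\inte X\times Y)$ containing $(x^{i-1},\hat y^{i-1})$.
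\end{definition}

Let $\BB$ be the closed unit ball of $\RR^{n-1}$, which is a point if $n=1$.

\begin{theorem}[Universality]\label{th:univ}
Let $g_0\in\cG$ have a direct loop, and let $\alpha_g$ be small enough. Let $T:\BB\to\inte\BB$ be a smooth orientation-preserving embedding, and let $\eta>0$. There exist an objective $f_0$, a $C^1\times C^2$ neighborhood $\cN$ of $(f_0,g_0)$, numbers $\sigma_0,\epsilon_0>0$, an affine surjection $U:\RR^n\to\RR^{n-1}$ and a nonempty open set of initial points with the following property.

For all $(f,g)\in\cN$, all $\sigma\in[0,\sigma_0]$, all $k\ge1$ and all $\alpha_f$ small enough in terms of $k$, the iterates go around a loop forever, whatever the trial points. At the times $\ell_1<\ell_2<\cdots$ at which they cross a fixed section of this loop, once per turn, the points $U_j=U(x_{\ell_j})$ lie in $\BB$ and
\[
|U_{j+1}-T(U_j)|\le\eta,\qquad\dist((x_{\ell_j},y_{\ell_j}),\Stat)\ge\epsilon_0.
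\]
\end{theorem}

The theorem applies to the piecewise Morse quartic of Example~\ref{ex}(c), and $f$ can be a polynomial. For $n\ge3$, the map $T$ may have a horseshoe or a strange attractor. Neither more inner steps nor smaller outer steps remove this behavior.

\subsection{Two preliminary lemmas}

\begin{lemma}[Leaving a fold]\label{lem:exit}
Let $(x,y)\to(x,\hat y)$ be direct and let $\alpha_g$ be small enough. For all sufficiently small balls $D$ around $y$ and $\hat D$ around $\hat y$, there are $\delta>0$ and $J$ with the following property. A $\delta$-pseudo-orbit of $\cA_x$ starting within $\delta$ of $y$ lies in $\hat D$ from $J$ steps after its first exit from $D$ onwards.
\end{lemma}
\begin{proof}
A small ball around $\hat y$ is contracted by $\cA_x$ for every admissible step. We first show that, for small $\alpha_g$, every nonconstant orbit tending to $y$ in backward time converges to $\hat y$. Shift such orbits to their first exit from a fixed small ball around $y$. As $\alpha_g\to0$, their interpolations accumulate on integral curves of $-\nabla g_x$ leaving $y$. By (F2) and directness, these curves enter the contracted ball, and so do the orbits.

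Now fix $\alpha_g$, and suppose the lemma fails along $\delta\to0$ and $J\to\infty$. As in Lemma~\ref{lem:pseudo}, the shifted pseudo-orbits accumulate on a nonconstant orbit leaving $y$. It enters $\inte\hat D$ in finite time. For small $\delta$, a $\delta$-pseudo-orbit cannot leave $\hat D$, a contradiction.
\end{proof}

\begin{lemma}[Products of gradient flows; cf.\ \cite{KMP,AG}]\label{lem:hol}
Every orientation-preserving embedding $\BB\to\RR^{n-1}$ is a uniform limit of end-to-end maps of equations $dU/ds=-\nabla_UW(s,U)$. Here $W$ is smooth and compactly supported, with $s$ in any prescribed open interval.
\end{lemma}
\begin{proof}
The embedding is the time-one map of a compactly supported time-dependent vector field \cite[Chapter 8]{Hirsch}. It is therefore a limit of products of autonomous flows. If $b$ is smooth and $c=\partial_ib$, then
\[
2c\,e_i=\nabla(U_ic)-[\nabla(U_i^2/2),\nabla b],
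\]
where $e_i$ is the $i$th basis vector. So on any ball, every vector field is a finite sum of gradients and brackets of gradients, whose potentials can be cut off outside a larger ball. The product formulas for sums and commutators approximate its flow by products of gradient flows. Running the factors on disjoint intervals of $s$ defines $W$.
\end{proof}

\subsection{Proof of universality}

\begin{proof}[Proof of Theorem~\ref{th:univ}]
We may assume that $\eta<\dist(T(\BB),\partial\BB)$. By shortening the loop, we may also assume that the $\Sigma_i$ are distinct.

\textbf{Step 1: coordinates.} In $\Sigma_i$, choose an embedded arc from $(x^{i-1},\hat y^{i-1})$ that ends at the fold $(x^i,y^i)$. Let its projection $c_i:[0,L_i]\to\inte X$ have unit speed and be straight near both ends, with $c_i'(L_i)=\nu^i$. If $n\ge2$, we also arrange $c_i'(0)=\nu^{i-1}$. If $n=1$, this holds up to a sign, and the variable $u$ below is absent.

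Transport an orthonormal normal frame $(\mathbf n_j)$ in parallel along $c_1,\dots,c_N$, and extend each $c_i$ straight beyond its ends. The formula $x=c_i(s)+\sum_ju_j\mathbf n_j(s)$ defines functions $s,u$ on pairwise disjoint neighborhoods $\Omega_i\subset X\times Y$ of the arcs. They are locally independent of $y$. Since the frame is parallel, $u$ is constant along the gradient lines of $s$. The coordinates $u$ match at all junctions but the last, where they differ by a rotation $O\in SO(n-1)$.

\textbf{Step 2: the objective.} Take a section $\{s=s_0\}$, $s_0>0$, in the initial straight part of $c_1$. By Lemma~\ref{lem:hol}, choose $W$ supported further along this straight part, with end-to-end map within $\eta/4$ of $O^{-1}T$. Choose $M\ge1$ such that $W=0$ for $|U|\ge M$. For small $a,\kappa>0$, set
\[
f_0=-s+\kappa\langle v^i,y\rangle\quad\text{on }\Omega_i,\qquad\text{adding }a^2W(s,u/a)\text{ on }\Omega_1.
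\]
Shrink the $\Omega_i$ and extend $f_0$ smoothly. Put $U=u/a$, which is affine in $x$ near the section. Where $W$ acts, the equation $\dot x=-\nabla_xf_0$ reads
\[
\dot s=1-a^2\partial_sW,\qquad\dot U=-\nabla_UW.
\]
For small $a$, following this flow along all arcs and passing the junctions gives a return map within $\eta/2$ of $T$.

It remains to show that the algorithm does nearly the same. We choose the small parameters in this order: the cones and balls of Step 3, then $a$, then $r$ in Step 4, then $\kappa$, then $\sigma_0$ and $\cN$. None depends on $k$. The step $\alpha_f$ is chosen last.

\textbf{Step 3: invariant cones.} Fix a fold and omit the index $i$. For a unit vector $v$, let $\cC(v,\theta)=\{p:|p-\langle p,v\rangle v|\le\theta\langle p,v\rangle\}$. Put $\vartheta=\eta/(12N)$. Choose $\theta$ so small that, at the fold, $B^\top$ maps $\cC(v,\theta)\setminus\{0\}$ into $\inte\cC(\nu,\vartheta)$. The matrix $I-\alpha_gH$ fixes $v$ and contracts $v^\perp$, so it maps $\cC(v,\theta)\setminus\{0\}$ into $\inte\cC(v,\theta)$. Both inclusions persist on a neighborhood of the fold, and for $g$ close to $g_0$. Take balls $D,\hat D$ as in Lemma~\ref{lem:exit}, with the double of $D$ inside this neighborhood and inside $\Omega_i$, for $x$ near $x^i$.

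Let $H_j,B_j$ denote the values of $H,B$ at $(x,\cA_x^j(z))$. The chain rule gives
\[
-\nabla_x\varphi^k=-\nabla_xf+\alpha_g\sum_{j<k}B_j^\top p_{j+1},\qquad p_k=\nabla_yf,\quad p_j=(I-\alpha_gH_j)p_{j+1},
\]
with $\nabla f$ evaluated at $(x,\cA_x^k(z))$. Near the fold, $-\nabla_xf_0=\nu$ and $\nabla_yf_0=\kappa v$. Hence, for $(f,g)\in\cN$ and \emph{every} $k$,
\begin{equation}\label{cone}
-\nabla_x\varphi^k\in\cC(\nu,\vartheta),\qquad\langle-\nabla_x\varphi^k,\nu\rangle\ge\tfrac12,
\end{equation}
provided $x$ is near $x^i$ and the inner iterates stay in the double of $D$.

\textbf{Step 4: along an arc.} By (F3), for small $a$ the branch of $g_0$ extends nondegenerately over the compact tube $\{-3a\le s\le L_i-a/2,\ |u|\le(M+1)a\}$. Choose $r\le a$ such that the $2r$-neighborhood of the branch in the $y$ variable lies in $\Omega_i$, and $\cA_x$ is a uniform contraction there. For small $\sigma_0$, $\cN$ and $\alpha_f$, an iterate within $r$ of the branch remains so while $x$ is in the tube. The Jacobian $\partial_x\cA_x^k$ is then bounded independently of $k$, so $\nabla_x\varphi^k=\nabla_xf_0+O(\kappa)$. By Gronwall's inequality, the iterates follow the flow of Step 2 until $s\ge L_i-a$, with an error in $U$ as small as we wish.

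\textbf{Step 5: across a fold.} At that time the iterate is within $o(1)$ of the fold as $a\to0$. While $x$ stays within $O(a)$ of $x^i$, the concatenated inner iterates form a $\delta$-pseudo-orbit of the gradient map of $g_0(x^i,\cdot)$, with $\delta$ as in Lemma~\ref{lem:exit}. Until they leave $D$, the outer steps obey \eqref{cone}, so $s$ advances steadily.

They must leave $D$ before $s$ reaches $L_i+2a$. Indeed, by (F3), $|\nabla_yg|$ is bounded away from $0$ for $y\in D$, $a\le s-L_i\le2a$ and $|u|\le(M+1)a$. For small $\beta$, each outer iteration there lowers $g$ by a fixed amount. Only boundedly many such iterations can occur, whereas crossing this slab takes at least $a/\beta-1$ of them.

By \eqref{cone}, $U$ changes by at most $3\vartheta$ before the exit. After the exit, Lemma~\ref{lem:exit} and the contraction on $\hat D$ bring the iterate within $r$ of the next branch in a bounded number of steps. Meanwhile $x$ moves by $O(\beta)$. The iterate is now in the next tube, with $|s|\le3a<s_0$.

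\textbf{Conclusion.} Over one turn, the error relative to $T$ is at most $\eta/2+3N\vartheta$, plus arbitrarily small terms. So $|U_{j+1}-T(U_j)|\le\eta$ and $U_{j+1}\in\BB$, and the argument repeats. Any initial point just before the section, with $|U|<1$ and $y$ at distance less than $r$ from the branch, is suitable. On a fixed neighborhood of the section, $x\in\inte X$ and the hypergradient is $-c_1'(s_0)+O(\kappa)\neq0$. This provides $\epsilon_0$.
\end{proof}

\section{Generic necessity of the qualification condition}\label{sec:nec}

\subsection{Generic lower levels}

Let $\cG_0$ be the set of $g\in\cG$ with the following two properties.
\begin{enumerate}
\item[(G1)] Every critical point of every $g_x$ has finite multiplicity (Milnor number).
\item[(G2)] The map $(\nabla_yg,H)$ and its restriction to $\partial X\times Y$ are transversal to $\{0\}\times\{\text{symmetric matrices of corank }j\}$, for $0\le j\le m$.
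\end{enumerate}
By Tougeron's theorem \cite{AGV}, a critical point of finite multiplicity is isolated, and the function is a polynomial in suitable coordinates around it.

\begin{lemma}[Stability of the sheets]\label{lem:gen}
The set $\cG_0$ is open and dense. Each $g\in\cG_0$ has finitely many sheets, and in each of them the part lying in $Z_+\cap(\inte X\times Y)$ is connected and dense. Given disjoint neighborhoods of these sheets, every nearby lower level has exactly one sheet in each neighborhood, and no other sheet.
\end{lemma}
\begin{proof}
Property (G1) is open by compactness and the upper semicontinuity of multiplicity. It is dense because it holds for $P+\epsilon\sum_iy_i^d$ whenever $P$ is a polynomial of degree less than $d$ and $\epsilon\neq0$. Property (G2) is open because the rank stratification is a Whitney stratification. It is dense by parametric transversality, adding quadratic polynomials in $y$.

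At a point of $Z$ of corank $j$, let $S$ be the Schur complement in $H$ of its positive definite block. By (G2), the entries of $(\nabla_yg,S)$ are part of a local coordinate system, which also includes $|x|^2$ if $x\in\partial X$. In these coordinates $Z=\{\nabla_yg=0,\ S\succeq0,\ x\in X\}$ is convex, with relative interior $Z_+\cap(\inte X\times Y)$. This proves the second assertion. Along the segment from $g$ to a nearby function, the same coordinates trivialize $Z$ locally. Patching the corresponding vector fields with a partition of unity gives an isotopy between the two sets $Z$, within the given neighborhoods.
\end{proof}

We will use the following observation several times.
\begin{enumerate}
\item[(S)] Suppose a path avoids the critical points of $g_x$, and $g_x$ is nonincreasing and nonconstant along it. Then it can be approximated, with the same endpoints, by a smooth path along which $g_x$ has negative derivative.
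\end{enumerate}
To see this, slide its points along gradient lines so that the values become strictly decreasing. Then take a polygonal approximation in charts where $g_x$ is a coordinate, and round the corners.

By (F1), the level sets just below a fold are locally connected. With (S), this allows the path of a simple jump to start along any prescribed strictly decreasing arc from the fold.

Call a simple jump $(x,y)\to(x,\hat y)$ \emph{enclosed} if $y$ and $\hat y$ are the only critical points in a compact neighborhood $Y_0\subset\inte Y$ of both, and $g_x>g_x(y)$ on $\partial Y_0$. An enclosed jump is direct, since the curve in (F2) cannot leave $Y_0$.

\begin{lemma}[Persistence]\label{lem:pers}
Simple jumps and enclosed jumps persist, with nearby endpoints, under small perturbations of $g$.
\end{lemma}
\begin{proof}
The fold is a regular solution of $\nabla_yg=0$, $\lambda=0$ in the unknowns $(s,y)$, where the parameter is $x+s\nu$. So it persists, and it is the only nearby critical point at the new parameter. Choose the path to begin with a segment in direction $-v$, to continue with negative derivative, and to end with a segment in a ball where $g_x$ is strongly convex. Adjust the first segment to the new fold and the new $v$, and the last one to the new minimizer. All three parts remain decreasing and free of other critical points. The remaining conditions on $Y_0$ are open.
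\end{proof}

\subsection{A closing lemma}

\begin{lemma}[Closing]\label{lem:close}
Let $g\in\cG_0$.
\begin{enumerate}
\item[(a)] If $(x,y)$ is cuspidal, then arbitrarily small perturbations of $g$ have an enclosed jump with both endpoints arbitrarily close to $(x,y)$.
\item[(b)] Let $(x,y)\to(x,\hat y)$ be a jump whose path contains no other point of $Z$, and suppose $(x,y)$ is not cuspidal. Then arbitrarily small perturbations of $g$ have a simple jump with arbitrarily close endpoints.
\end{enumerate}
\end{lemma}
\begin{proof}
We add to $g$ small functions of $y$, localized by fixed cutoffs. If $x\in\partial X$, a final small translation in $x$ of a smooth extension of $g$ moves the jump into $\inte X$. The condition $B^\top v\neq0$ follows from (G2), which is open. It is therefore enough to work with $g_x$.

\textbf{Proof of (a).} Take coordinates $(t,w)\in\RR\times\RR^{m-1}$ in which the curve $c$ is the $t$-axis. On this axis $g_x=\mathrm{const}+bt^4+O(t^5)$ with $b\ge0$, and $\nabla_wg_x=O(t^3)$. Add $\epsilon(t^4+|w|^2)$. The minimizer in $w$ is then $O(t^3)$, and the reduced function is $(b+\epsilon)t^4+O(t^5)$. So the function is $\mathrm{const}+t^4+|w|^2$ in new coordinates. Now add $8\delta^3t-6\delta^2t^2$. The $t$-derivative becomes $4(t-\delta)^2(t+2\delta)$. For small $\delta>0$, this gives an enclosed jump from $t=\delta$ to $t=-2\delta$.

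\textbf{Proof of (b).} We modify the path in three places, keeping $g_x$ nonincreasing along it. In each local argument we normalize the critical value to $0$.

\emph{Intermediate critical points.} There are finitely many, and each has a negative Hessian eigenvalue. Near one of them, $g_x=-t^2+\psi(w)$ with $t\in\RR$. Write the path as $(t(\tau),w(\tau))$ for $\tau_-\le\tau\le\tau_+$. It passes through the origin at $\tau=0$ and has end values $b_->0>b_+$. Let $\tau_1<0$ be the first time at which $\psi(w(\tau))=b_-$. Replace the path by three pieces:
\begin{itemize}
\item follow $w(\tau)$ up to $\tau_1$, with $t=\pm\sqrt{\psi(w)-b_-}$ and the sign of $t(\tau_-)$;
\item keep $w=w(\tau_1)$ and move $t$ from $0$ to $\pm\sqrt{b_--b_+}$, with the sign of $t(\tau_+)$;
\item follow $w(\tau)$ up to $\tau_+$, with $t=\pm\sqrt{\psi(w)-b_+}$ and the same sign.
\end{itemize}
The last piece is defined because $\psi(w(\tau))\ge g_x(t(\tau),w(\tau))\ge b_+$. The new path has the same endpoints and avoids the origin.

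\emph{The starting point.} Use \eqref{split} at $y$, and omit $x$ from $\psi$. The path contains points $(t_j,w_j)\to0$ with values $-b_j<0$. Thus $\psi(t_j)<0$, and we may assume $t_j/|t_j|\to v$, so that $C(v)\le0$. In polar coordinates $t=\tau u$, $|u|=1$, write
\[
\psi=\tau^3F(\tau,u),\qquad F=C(u)+\tau Q(u)+O(\tau^2),
\]
where $F$ is smooth. Since \eqref{cusp} fails, there are two cases.
\begin{itemize}
\item Either $C(v)<0$, or $\nabla C(v)=0$ and $Q(v)<0$. Take a small box $[0,\tau_0]\times\Omega$, where $\Omega$ is a closed spherical ball around $v$, such that $F(\tau_0,\cdot)<0$ on $\Omega$. In this box, $\partial_\tau\psi=\tau^2(3F+\tau\partial_\tau F)$ is negative wherever $\psi$ is. For small $b>0$, the level $\{\psi=-b\}$ is thus a graph over $\Omega$. Put $v'=v$.
\item Otherwise $C(v)=0$ and $\nabla C(v)\ne0$. By Euler's identity, $\nabla C(v)$ is tangent to the sphere. So $\tau$ and $F$ are part of a coordinate system near $(0,v)$. In a coordinate box, the level $\{\tau^3F=-b\}$ is connected. Take $v'$ near $v$ with $C(v')<0$.
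\end{itemize}
In both cases the small negative levels of $\psi$ are path connected in the box, and $\psi(\tau v')$ has negative derivative for small $\tau>0$.

Take $j$ large. From $t_j$, decrease $\tau$ with the other box coordinates fixed, until $\psi=-b_j$. At the same time shrink $w_j$ to $0$ so that $g_x$ stays equal to $-b_j$. Then move within this level to the ray $\RR_+v'$. Reversing this route, we may assume that the path starts along the ray.

Rotate the variable $t$ so that the ray is the positive $t_1$-axis, and let $w'$ denote all other coordinates. Adding $\epsilon(|w'|^2-t_1^3)$ makes $y$ a fold, because $C(v')-\epsilon<0$. It also reinforces the descent along the ray near $y$.

\emph{The endpoint.} Take coordinates centered at $\hat y$ in which $g_x$ is a polynomial $P$. We use an argument of Milnor \cite{Milnor}. If $\nabla P(z)=\mu z$ along an analytic arc from $0$, then $dP=\mu\,d|z|^2/2$ along it. By the curve selection lemma, for small $z\ne0$ the relation $\nabla P(z)=\mu z$ therefore forces $\operatorname{sign}\mu=\operatorname{sign}P(z)$. Moreover $\mu\neq0$, because the critical point is isolated.

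Consequently the field $-\nabla P/|\nabla P|-z/|z|$ decreases both $P$ and $|z|$ on $\{P\ge0\}\setminus\{0\}$ near $0$. Also, $|z|$ has no critical point on the hypersurface $\{P=0\}\setminus\{0\}$. From a late point of the path, follow this field. If it reaches the hypersurface, continue by gradient descent of $|z|$ within it. The resulting path tends to $0$, with $P$ nonincreasing and $|z|$ having negative derivative. Adding $\epsilon|z|^2$ makes $\hat y$ a nondegenerate minimizer and gives this final part a negative derivative.

Before adding the two perturbations, apply (S) to the compact middle part of the path. For small $\epsilon$ its derivative stays negative, as it does wherever the cutoffs vary. The resulting jump is simple.
\end{proof}

\subsection{Proof of the main theorem}

\begin{proof}[Proof of Theorem~\ref{th:main}]
Theorem~\ref{th:conv} and the invariance of Acyclic QC give (i)$\Rightarrow$(ii).

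\textbf{The generic set.} Near any element of $\cG_0$, label the sheets consistently by Lemma~\ref{lem:gen}. Let $\cE(g)$ be the set of ordered pairs of sheets joined by a simple jump. Add to it a symbol $\star$ if some enclosed jump goes from a sheet to itself. By Lemma~\ref{lem:pers}, $\cE(g)\subset\cE(g')$ for all $g'$ near $g$. Let $\cO\subset\cG_0$ be the open set on which $\cE$ is locally constant. In any small open set, a function maximizing the cardinality of $\cE$ belongs to $\cO$. So $\cO$ is dense.

\textbf{A simple loop.} Let $g\in\cO$ violate Acyclic QC. If $g$ has a cuspidal point, Lemma~\ref{lem:close}(a) and local constancy give $\star\in\cE(g)$. By Lemma~\ref{lem:gen}, $g$ itself then has a direct loop.

Otherwise the jump graph has a cycle. Cut the paths of its jumps at the points of $Z$ that they meet. By Lemma~\ref{lem:close}(b) and local constancy, each resulting edge belongs to $\cE(g)$. By Lemma~\ref{lem:gen}, $g$ has a simple loop. If $m=1$, every simple jump is direct, and we are done.

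\textbf{A direct loop.} Take a shortest simple loop. By (S), we may choose each path to be a smooth curve along which $g_{x^i}$ has negative derivative. We may also let it begin with the curve in (F2) and end with a gradient line. These curves are disjoint in $X\times Y$, since switching curves at a crossing would give a shorter simple loop.

Along the middle part of one curve, take tubular coordinates $(\tau,w)$ with $w$ normal to the curve. Then
\[
g_{x^i}=G(\tau)+\langle b(\tau),w\rangle+O(|w|^2),
\]
where $G'<0$ and $b$ vanishes near both ends. Let $\zeta$ be a bump function equal to $1$ near the origin, and set
\[
h_x(\tau,w)=\Big(\tau-\zeta\Big(\frac{x-x^i}{\delta},\frac w\delta\Big)\frac{\langle b(\tau),w\rangle}{G'(\tau)},\ w\Big).
\]
The $\tau$-derivative of the shift is $O(\delta)$. For small $\delta$ this is therefore a change of variables, supported away from the critical set, the other curves and the end parts of this curve. Since $g_{x^i}\circ h_{x^i}=G(\tau)+O(|w|^2)$, the whole curve is now a gradient line. Doing this for each $i$ gives a direct loop for $g\circ h$. Theorem~\ref{th:univ} then shows that (ii) fails.
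\end{proof}

\section{A safeguard for lower levels with loops}\label{sec:safe}

When loops are present, one can stop the iterates before they reach the end of a sheet. For $\gamma>\osc f$, consider
\[
f_j=f+\gamma\tr\big((I-\alpha_gH)^j\big).
\]
On $Z$, the added term is $\gamma$ times the trace of the Jacobian of $j$ inner steps, in the spirit of Jacobian regularization \cite{BKK}. For $g\in\cG_0$, Lemma~\ref{lem:gen} shows that $Z$ is the closure of the feasible set of the local-minima relaxation. Let $\KKT$ be the set of points of $Z$ at which there are $w\in\RR^m$ and $\Lambda\succeq0$ with $\Lambda H=0$ and
\begin{equation}\label{kkt}
0\in\nabla f+\nabla\langle w,\nabla_yg\rangle-\nabla\langle\Lambda,H\rangle+N_X(x)\times\{0\},
\end{equation}
where $N_X$ is the normal cone. These are the first-order conditions for $\min_Zf$.

\begin{proposition}[Convergence for generic lower levels]
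Let $g\in\cG_0$, let $\alpha_g$ be admissible, let $(x_0,y_0)$ have a density, and let $\epsilon,\Delta>0$. Take $j$ large, then $k$ large, then $\alpha_f$ small. With probability at least $1-\Delta$, the method with $\sigma=0$ applied to $(f_j,g)$ satisfies $\limsup\dist((x_\ell,y_\ell),\KKT)\le\epsilon$.
\end{proposition}
\begin{proof}
By (G2) and Sard's theorem, $g_x$ is Morse for almost every $x$. Gradient descent avoids strict saddles from almost every point \cite{Lee}, and its convergence to a nondegenerate minimizer is locally uniform. So on a compact set of initial points of probability at least $1-\Delta$, the inner iterates converge uniformly to a compact set $K_0\subset Z_+$.

Choose $\max f<b_1<b_2<\min f+\gamma$. For large $j$ we have $f_j<b_1$ on $K_0$. On $Z\setminus Z_+$ the trace is at least $1$, so $K=Z\cap\{f_j\le b_2\}$ is a compact subset of $Z_+$. For large $k$ and small $\alpha_f$, a run in $K$ starts at $\ell=1$ with $f_j(q_1)<b_1$. By \eqref{lin} and Lemma~\ref{lem:run}, it never ends, and its limit points are within $\epsilon/2$ of the set $\Stat$ of $f_j$.

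It remains to show that these sets accumulate only on $\KKT$ as $j\to\infty$. Their points satisfy \eqref{kkt} with $\Lambda_j=\gamma j\alpha_g(I-\alpha_gH)^{j-1}\succeq0$. The matrix $\Lambda_j$ tends to $0$ on the eigenspaces of $H$ whose eigenvalues stay away from $0$. So any limit of $\Lambda_j$, possibly divided by numbers tending to infinity, has its range in $\ker H$. If the multipliers were unbounded, normalizing them would contradict (G2). They are thus bounded, and we pass to the limit.
\end{proof}

\begin{remark}[Scope]
Theorem~\ref{th:conv} needs $\sigma>0$, however small. We do not know whether Acyclic QC also gives convergence from typical initial points when $\sigma=0$. Theorem~\ref{th:main} characterizes convergence in all parametrizations of $y$. When $m\ge2$ and there is no cuspidal point, the method may still converge for every $f$ in one particular parametrization, because gradient descent need not follow every decreasing path.
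\end{remark}

\end{document}
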